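# On the Identifiability of Source Subspaces with Internal Auxiliaries: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim et al. [2026] show that conditionally independent source subspaces are identifiable when the conditioning variables enter a volume-preserving mixing map. Their proof follows the standard route in nonlinear ICA: it differentiates a likelihood identity twice and solves a linear system in the derivatives of the unknown reparameterization. A block-matching assumption then completes the argument. We give a shorter proof. Sufficient variability provides a combination of log-densities that behaves locally like the square of a linear form, and such a square is additive over blocks only if the form involves a single block. The proof uses no second derivative of the reparameterization, no derivative of the learned densities, and no block-matching assumption. It also covers external auxiliaries.

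## 1 INTRODUCTION

A learned representation can be interpreted in terms of underlying causes only if the data determine those causes. In nonlinear independent component analysis (ICA), independence of the sources does not suffice [Hyvärinen and Pajunen, 1999]. A common remedy is an observed auxiliary variable that changes the source distribution in sufficiently many ways [Hyvärinen et al., 2019].

Kim et al. [2026] study auxiliaries that are themselves inputs to the mixing map, such as a measured joint angle that affects the image of a robot. Their main result, Proposition 1, identifies the remaining sources up to a permutation of blocks and invertible maps within blocks. Its proof expands a mixed second derivative into three families of terms and shows by a rank argument that all their coefficients vanish. Most of this bookkeeping disappears if the log-densities are combined *before* coordinates are changed. What remains is the fact that $(\alpha+\beta)^2=\alpha^2+\beta^2$ forces $\alpha\beta=0$.

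We use this observation to (i) prove the identifiability result from Taylor's formula and connectedness; (ii) remove its block-matching assumption and weaken its smoothness assumptions; and (iii) obtain from the same lemma the external-auxiliary result and an internal-auxiliary result without volume preservation.

## 2 RELATED WORK

**Proofs by Mixed Derivatives** The link between independence and a diagonal Hessian of the log-density goes back at least to Lin [1997] and Theis [2004]. Hyvärinen et al. [2019] turn it into a linear system with one row per auxiliary value. Setlur et al. [2020], Zheng and Zhang [2023], and Kim et al. [2026] adapt that system to subspaces, and Yi et al. [2026] recover it within a general framework. These are the closest earlier proofs. We use the rank condition of Kim et al. in its dual form, to construct a test function.

**Additive Decoders** Lachapelle et al. [2023] apply the mixed-derivative method to additive decoders, under the same rank condition on gradients and block Hessians. Matthes et al. [2026] extend their result through a notion of irreducibility. Both works pass from local to global identifiability by connectedness, and Matthes et al. use invertibility to match blocks. The second step of our proof is a simple instance of these ideas.

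**Hessians at Critical Points** It is classical that the Hessian at a critical point transforms as a quadratic form [Milnor, 1963]. Montagna [2026] uses this at the mean of Gaussian sources and identifies a causal graph by comparing two Hessians there. For affine maps between Gaussian mixtures, Wu [2026, Prop. 25] uses covariance or precision differences that span the diagonal matrices. Our observation is that sufficient variability produces a critical point at *any* prescribed location, with a rank-one Hessian in any prescribed direction within a block.

## 3 PRELIMINARIES AND PROBLEM FORMULATION

We split $\mathbf z\in\mathbb R^q$ into blocks $(\mathbf z_1,\dots,\mathbf z_d)$ of dimensions $m_1,\dots,m_d\ge1$. The subspace of vectors that vanish outside block $j$ is $E_j$. An *open product set* is a set $\mathcal Z_1\times\dots\times\mathcal Z_d$ with each $\mathcal Z_j\subseteq\mathbb R^{m_j}$ open and nonempty. We work on interior supports: each density is positive on an open set, called its support, and zero elsewhere.

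**Data Generating Process** The sources consist of an observed part $\mathbf o$ and an unobserved part $\mathbf z$. All observed sources are conditioned on. The true and learned models are

$$\mathbf x=g(\mathbf o,\mathbf z),\qquad \mathbf x=\hat g(\mathbf o,\hat{\mathbf z}),$$

with source densities $p$ and $\hat p$. The maps $g$ and $\hat g$ are $C^1$ diffeomorphisms on the respective supports. The models are *observationally equivalent* if their densities for $\mathbf x$ agree at every point.

### 3.1 CONDITIONAL INDEPENDENCE AS ADDITIVITY

Both models have conditionally independent blocks:

$$p(\mathbf z\mid\mathbf o)=\prod_{j=1}^d p(\mathbf z_j\mid\mathbf o),\qquad \hat p(\hat{\mathbf z}\mid\mathbf o)=\prod_{j=1}^d\hat p(\hat{\mathbf z}_j\mid\mathbf o).\tag{1}$$

**Definition 1** (Additive function)**.** *A function $F$ on an open product set is additive if $F(\mathbf z)=\sum_jF_j(\mathbf z_j)$. If $F$ is also $C^2$, its score-curvature vector is*

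$$\mathbf w_F(\mathbf z)=\big(\nabla F_j(\mathbf z_j),\ \operatorname{vech}\nabla^2F_j(\mathbf z_j)\big)_{j=1}^d\in\mathbb R^M,\qquad M=q+\sum_j\frac{m_j(m_j+1)}2 .$$

Here vech lists the lower-triangular entries of a symmetric matrix. The vector $\mathbf w_F(\mathbf z)$ is linear in $F$. It records the gradient and the entire Hessian of $F$, since that Hessian is block diagonal. For $F=\log p(\cdot\mid\mathbf o)$ we write it as $\mathbf w(\mathbf z,\mathbf o)$.

### 3.2 PROBLEM FORMULATION

Let $r$ map learned unobserved sources to true ones. We say that $r$ is *subspace-wise* on an open product set if, on that set,

$$r(\hat{\mathbf z})=\big(h_1(\hat{\mathbf z}_{\pi(1)}),\dots,h_d(\hat{\mathbf z}_{\pi(d)})\big),$$

where $\pi$ is a permutation with $m_{\pi(i)}=m_i$ and each $h_i$ is a diffeomorphism onto its image. The task is to deduce this form from observational equivalence.

## 4 IDENTIFIABILITY FOR INTERNAL SOURCES

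**Proposition 1** (Internal auxiliaries; Kim et al., 2026)**.** *Consider two observationally equivalent models, and a set $U$ of values of $\mathbf o$ with $p(\mathbf o)>0$. Assume:*

1. *Eq. 1 holds, $g^{-1}\circ\hat g$ leaves $\mathbf o$ unchanged, and $\hat p(\mathbf o)=p(\mathbf o)$.*
2. *Both mixing maps preserve volume: $|\det\mathbf J_g|=|\det\mathbf J_{\hat g}|=1$.*
3. *For $\mathbf o\in U$, the densities $p(\cdot\mid\mathbf o)$ have a common support $\mathcal Z$, on which their logarithms are $C^2$.*
4. *At each $\mathbf z\in\mathcal Z$, some $M$ of the vectors $\mathbf w(\mathbf z,\mathbf o)$, $\mathbf o\in U$, are linearly independent.*
5. *A single diffeomorphism $r:\hat{\mathcal Z}\to\mathcal Z$ satisfies $g^{-1}(\hat g(\mathbf o,\hat{\mathbf z}))=(\mathbf o,r(\hat{\mathbf z}))$ for all $\mathbf o\in U$ and $\hat{\mathbf z}\in\hat{\mathcal Z}$.*

*Then $r$ is subspace-wise on every connected component of $\hat{\mathcal Z}$, and hence on all of $\hat{\mathcal Z}$ when the support is connected. In particular, at every point, each true block has a nonzero derivative with respect to exactly one learned block.*

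The proof is in App. B. Assumptions 1, 2, and 4 are the three numbered assumptions of Kim et al. [2026, Prop. 1], with $U$ the set of auxiliary values used in their rank condition. Assumptions 3 and 5 follow from their App. Assumptions 1–3. We do not use their App. Assumption 6, which postulates that each true block is connected to exactly one learned block of the same dimension. That property is now a conclusion, and it contains their block-support exclusion.

Kim et al. do not mention connectedness. App. A shows that on a disconnected support $r$ can fail to be globally subspace-wise even under their assumptions. The reference to components therefore makes their conclusion precise and cannot be omitted.

The idea of the proof is as follows. Assumption 4 lets us prescribe the gradient and block Hessians of a linear combination of log-densities at one point. We choose a combination that looks like $(\mathbf v\cdot\boldsymbol\delta)^2$ in the displacement $\boldsymbol\delta$, with $\mathbf v$ in one true block. In learned coordinates it looks like $(\mathbf J_r^\top\mathbf v\cdot\hat{\boldsymbol\delta})^2$. It is still additive there, so $\mathbf J_r^\top\mathbf v$ lies in one learned block.

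**Remark 1.** *(The role of volume preservation). Under Assumptions 1 and 5, the Jacobian determinant of $g^{-1}\circ\hat g$ is the same for all $\mathbf o\in U$. It can therefore be removed by differencing, as for external auxiliaries, at the cost of one more auxiliary value. Prop. 2 in App. B treats both cases.*

## 5 COMPARISON WITH THE STANDARD PROOF

Write $z_{a,k}$ and $z_{a,kl}$ for the first and second derivatives of true coordinate $a$ with respect to learned coordinates $k$ and $l$. For $k,l$ in different blocks, the standard proof applies the second-order chain rule to obtain $M$ equations in the unknowns

$$z_{a,kl},\qquad z_{a,k}z_{a,l},\qquad z_{a,k}z_{b,l}+z_{b,k}z_{a,l}.$$

It shows that all of them vanish and then converts these quadratic relations into a statement about Jacobian blocks. In our proof, the zero gradient of the test function keeps the first family from appearing. Its rank-one Hessian replaces the other two by a single product of two real numbers.

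Table 1: Ingredients of the two proofs.

| | Kim et al. [2026] | This paper |
|---|---|---|
| Derivatives of $r$ | two | one |
| Derivatives of learned densities | mixed second | none |
| Central computation | chain-rule expansion and an $M\times M$ system | expansion of one square |
| Matching of blocks | assumed | proved |
| Internal and external cases | two parallel computations | one lemma |

This comparison concerns the full block-Hessian condition. We do not reprove the results of Setlur et al. [2020] or Matthes et al. [2026] under their different rank conditions.

## 6 CONCLUSION

Subspace identifiability under sufficient variability reduces to the fact that an additive square involves only one block. This gives a short proof of the result of Kim et al. [2026] from fewer assumptions. As in their work, all observed sources are conditioned on, and the reparameterization is assumed not to depend on them. Our argument does not remove these two restrictions.

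# Supplementary Material

## A DISCUSSION

**Disconnected Supports** The following example is in the spirit of those given by Lachapelle et al. [2023] for additive decoders. It is not used in the proofs.

Let $\mathbf o=(\alpha_1,\beta_1,\alpha_2,\beta_2)$ be standard Gaussian. Given $\mathbf o$, let $z_1,z_2$ be independent on $S=(0,1)\cup(2,3)$, with

$$p(z_j\mid\mathbf o)\propto\exp\big(\alpha_j\{z_j\}+\beta_j\{z_j\}^2\big),$$

where $\{\cdot\}$ is the fractional part. Then $\mathbf w(\mathbf z,\mathbf o)=(\alpha_j+2\beta_j\{z_j\},\,2\beta_j)_{j=1,2}$ is an invertible linear function of $\mathbf o$, so the variability condition holds.

Let $r$ exchange the squares $(0,1)\times(2,3)$ and $(2,3)\times(2,3)$ by translation and fix the rest of $S^2$. Take $g$ to be the identity, $\hat g(\mathbf o,\hat{\mathbf z})=(\mathbf o,r(\hat{\mathbf z}))$, and $\hat p=p$. The models are observationally equivalent because $r$ preserves volume and fractional parts. They are smooth on their supports, and block matching holds because $\mathbf J_r=\mathbf I$. Yet the first coordinate of $r$ depends on both $\hat z_1$ and $\hat z_2$, so $r$ is not subspace-wise on $S^2$.

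## B THEORETICAL ANALYSIS

Both propositions follow from one lemma about additive functions.

**Lemma 1.** *Let $\mathcal Y,\mathcal Z\subseteq\mathbb R^q$ be open product sets, with $\mathcal Y$ connected. Let $r:\mathcal Y\to\mathcal Z$ be injective and $C^1$, with invertible Jacobian. Let $\mathcal F$ be a family of additive $C^2$ functions on $\mathcal Z$ such that*

*(a) $F\circ r$ is additive for every $F\in\mathcal F$;*

*(b) at every $\mathbf z\in\mathcal Z$, the vectors $\mathbf w_F(\mathbf z)$, $F\in\mathcal F$, span $\mathbb R^M$.*

*Then $r$ is subspace-wise on $\mathcal Y$.*

*Proof.* Fix a block $i$. For $\mathbf y\in\mathcal Y$ and nonzero $\mathbf v\in E_i$, put

$$\mathbf z=r(\mathbf y),\qquad \boldsymbol\xi=\nabla(\mathbf v\cdot r)(\mathbf y)=\mathbf J_r(\mathbf y)^\top\mathbf v\ne0 .$$

*Step 1: $\boldsymbol\xi$ lies in one block.* The matrix $2\mathbf v\mathbf v^\top$ is block diagonal. By (b), some linear combination $F$ of members of $\mathcal F$ has this Hessian and zero gradient at $\mathbf z$. Taylor's formula gives

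$$F(\mathbf z+\boldsymbol\delta)-F(\mathbf z)=(\mathbf v\cdot\boldsymbol\delta)^2+o(|\boldsymbol\delta|^2).$$

Let $G=F\circ r$. For any $\mathbf a\in\mathbb R^q$ we have $r(\mathbf y+t\mathbf a)=\mathbf z+t\,\mathbf J_r(\mathbf y)\mathbf a+o(t)$, so

$$\lim_{t\to0}\frac{G(\mathbf y+t\mathbf a)-G(\mathbf y)}{t^2}=(\boldsymbol\xi\cdot\mathbf a)^2.\tag{2}$$

Take $\mathbf a\in E_j$ and $\mathbf b\in E_k$ with $j\ne k$. By (a), $G$ is additive, so its increment from $\mathbf y$ along $t(\mathbf a+\mathbf b)$ is the sum of its increments along $t\mathbf a$ and $t\mathbf b$. Eq. 2 then gives

$$(\boldsymbol\xi\cdot\mathbf a+\boldsymbol\xi\cdot\mathbf b)^2=(\boldsymbol\xi\cdot\mathbf a)^2+(\boldsymbol\xi\cdot\mathbf b)^2,$$

that is, $(\boldsymbol\xi\cdot\mathbf a)(\boldsymbol\xi\cdot\mathbf b)=0$. Hence $\boldsymbol\xi$ has exactly one nonzero block.

*Step 2: that block depends only on $i$.* Its index is locally constant in $(\mathbf y,\mathbf v)$ because $\boldsymbol\xi$ is continuous, and it is unchanged by $\mathbf v\mapsto-\mathbf v$. The set $\mathcal Y$ is connected, and $E_i\setminus\{0\}$ is either connected or a pair of opposite rays. So the index is a constant $\pi(i)$.

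Thus the $i$th block $r_i$ of $r$ has zero derivative in every block other than $\pi(i)$. The factors of $\mathcal Y$ are connected, so $r_i(\mathbf y)=h_i(\mathbf y_{\pi(i)})$. A block outside the range of $\pi$ would have no effect on $r$, contradicting injectivity. Hence $\pi$ is a permutation, and up to reordering blocks $r$ is the product map $h_1\times\dots\times h_d$. Each $h_i$ therefore inherits injectivity and a bijective derivative from $r$. It follows that $m_{\pi(i)}=m_i$ and that $h_i$ is a diffeomorphism onto its image. □

The first application includes the external-auxiliary result of Kim et al. [2026, Prop. 2].

**Proposition 2** (Identifiability without volume preservation)**.** *Suppose Eq. 1 and Assumption 3 hold. Suppose also that at each $\mathbf z\in\mathcal Z$ the differences $\mathbf w(\mathbf z,\mathbf o)-\mathbf w(\mathbf z,\mathbf o')$, with $\mathbf o,\mathbf o'\in U$, span $\mathbb R^M$. Then the conclusion of Prop. 1 holds in each of these settings:*

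1. *(External.) The auxiliary $\mathbf o$ is not an input to the mixing. The models are $\mathbf x=g(\mathbf z)$ and $\mathbf x=\hat g(\hat{\mathbf z})$ for $C^1$ diffeomorphisms $g,\hat g$, their densities of $\mathbf x$ given $\mathbf o\in U$ agree, and $r=g^{-1}\circ\hat g$ on $\hat{\mathcal Z}=\hat g^{-1}(g(\mathcal Z))$.*
2. *(Internal.) The models of Sec. 3 are observationally equivalent and satisfy Assumptions 1 and 5.*

*Proof.* In both settings, a change of variables gives

$$\hat p(\hat{\mathbf z}\mid\mathbf o)=p(r(\hat{\mathbf z})\mid\mathbf o)\,|\det\mathbf J_r(\hat{\mathbf z})|,\qquad\mathbf o\in U.$$

In the internal setting this uses $\hat p(\mathbf o)=p(\mathbf o)$ and the fact that the Jacobian of $g^{-1}\circ\hat g$ is block triangular, with diagonal blocks $\mathbf I$ and $\mathbf J_r$. The determinant cancels in log-ratios, so the functions $\log p(\cdot\mid\mathbf o)-\log p(\cdot\mid\mathbf o')$ satisfy (a). They satisfy (b) by hypothesis. The sets $\mathcal Z$ and $\hat{\mathcal Z}$ are supports of product densities, so they and their connected components are open product sets. Apply Lemma 1 on each component of $\hat{\mathcal Z}$. □

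For the main result, no differencing is needed.

*Proof of Prop. 1.* Let $\mathbf o\in U$. Both mixing maps preserve volume, so equality of the observation densities reads

$$\hat p(\mathbf o)\,\hat p(\hat{\mathbf z}\mid\mathbf o)=p(\mathbf o)\,p(r(\hat{\mathbf z})\mid\mathbf o).$$

Cancelling $\hat p(\mathbf o)=p(\mathbf o)>0$ gives

$$\log p(r(\hat{\mathbf z})\mid\mathbf o)=\log\hat p(\hat{\mathbf z}\mid\mathbf o).\tag{3}$$

The map $g^{-1}\circ\hat g$ is a bijection between the source supports that fixes $\mathbf o$, so $\hat{\mathcal Z}$ is the support of $\hat p(\cdot\mid\mathbf o)$. By Eq. 1, $\mathcal Z$ and $\hat{\mathcal Z}$ are open product sets, and so are their connected components.

Take $\mathcal F=\{\log p(\cdot\mid\mathbf o):\mathbf o\in U\}$. Its members are additive and $C^2$ by Eq. 1 and Assumption 3. Condition (a) follows from Eqs. 1 and 3, and condition (b) is Assumption 4. Lemma 1 shows that $r$ is subspace-wise on each component of $\hat{\mathcal Z}$. The statement about derivatives follows from this form of $r$. □
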